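\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Supremal inequalities for convex M-estimators without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat m_k$ be a convex M-estimator of a real parameter $m$, computed from $k$ i.i.d.\ observations. We give an elementary proof of Ferger's exponential bounds for the tails of $\sup_{k\ge n}|\hat m_k-m|$, with the same assumptions and constants. It uses neither martingales nor a maximal inequality. The union bound gives the one-sided result up to a factor $K$, and restarting the sample once shows that the best such factor satisfies $K^2\le K$.
\end{abstract}

\section{Introduction}

Means, quantiles and Huber's location parameter all minimize an expected convex loss. To treat them together, take a probability space $(S,\mathcal S,Q)$ and a function $h:S\times\mathbb R\to\mathbb R$ that is measurable in its first argument and convex in its second. Write $D^+$ and $D^-$ for the right and left derivative in the real argument, and assume that
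\begin{equation}\label{ex}
 D^+h(\cdot,t)\text{ and }D^-h(\cdot,t)\text{ are $Q$-integrable for every }t\in\mathbb R.
\end{equation}
Fix $t_0\in\mathbb R$ and let $X_1,X_2,\ldots$ be i.i.d.\ with law $Q$. The criterion function and its empirical version are
\[
 M(t):=\mathbb E[h(X_1,t)-h(X_1,t_0)],\qquad
 M_k(t):=\frac1k\sum_{i=1}^k\big(h(X_i,t)-h(X_i,t_0)\big).
\]
A convex function $f:\mathbb R\to\mathbb R$ lies above its tangents:
\begin{equation}\label{tangent}
 (u-t)\,D^\pm f(t)\le f(u)-f(t)\qquad\forall\;u,t\in\mathbb R.
\end{equation}
Thus $h(\cdot,t)-h(\cdot,t_0)$ lies between $(t-t_0)D^+h(\cdot,t_0)$ and $(t-t_0)D^+h(\cdot,t)$, so the convex function $M$ is real-valued. The parameter $m$ is a minimizer of $M$. Its \emph{convex M-estimator} $\hat m_k$ is the smallest minimizer of $M_k$, whose existence is part of the setting, as in \cite{Ferger}.

The general study of these estimators goes back to Haberman (1989) \cite{Haberman} and Niemiro (1992) \cite{Niemiro}, the latter of whom proves exponential decay of the tail-probabilities. For quantiles, Serfling (1980) \cite{Serfling} bounds $\mathbb P(\sup_{k\ge n}|\hat m_k-m|>x)$ by summing the inequality of Hoeffding (1963) \cite{Hoeffding} over $k\ge n$, at the price of an extra factor. Brunel, Dalalyan and Schreuder (2019) \cite{Brunel} give bounds of iterated-logarithm type under a curvature condition. The main theorem of Ferger (2023) \cite{Ferger}, restated below, covers all convex M-estimators with bounded loss derivatives and has no extra factor.

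Ferger reduces the problem to sample means. He then uses their reverse martingale property, reverses time on a finite horizon, and applies Doob's inequality to an exponential submartingale. The resulting inequality for means was already known; see Proposition 6 in Garivier, Hadiji, M\'enard and Stoltz (2018) \cite{Garivier}. The simplest earlier proof of it that we know combines Hoeffding's lemma with the maximal inequality of Ville (1939) \cite{Ville} for a forward supermartingale. It appears in Proposition 5 of Mourtada and Ga\"iffas (2019) \cite{Mourtada}, and Howard, Ramdas, McAuliffe and Sekhon (2020) \cite{Howard} develop the method in general.

Our point is that Serfling's plain summation suffices, because the extra factor removes itself. If $p_n$ is the probability that a random walk is non-positive at some time $k\ge n$, then
\[
 p_n^2\le p_{2n},
\]
since two consecutive blocks with non-positive sums form one such block. Hence a bound $p_n\le K\rho^n$, valid for all $n$, remains valid with $\sqrt K$ in place of $K$. The devices involved are classical. Joining independent blocks is the basis of the subadditive proof of Cram\'er's theorem, see Cerf and Petit (2011) \cite{Cerf}, and removing a constant by taking roots is the tensor power trick, see Tao (2008) \cite{Tao}. We are not aware of an earlier proof of the supremal inequality along these lines.

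Section 2 contains the theorem and its complete proof. Section 3 returns to Serfling's bound. Section 4 shows that the same argument turns any exponential bound for fixed sample sizes into a supremal one. The polynomial bounds in \cite{Ferger} are a separate result and are not considered here.

\section{Exponential tail-bounds}

Let $m\in\mathbb R$ satisfy
\begin{equation}\label{m}
 D^-M(m)\le0\le D^+M(m),
\end{equation}
so that $m$ minimizes $M$ by (\ref{tangent}). The boundedness assumption is that for each $x\ne0$ and suitable reals $a(x)<b(x)$,
\begin{equation}\label{b}
 a(x)\le D^+h(X_1,m+x)\le b(x)\quad\text{a.s.}
\end{equation}
For $x>0$ put
\begin{align*}
 A(x)&:=\max\{b(x)-a(x),\,b(-x)-a(-x)\},\\
 d(x)&:=\min\{D^+M(m+x),\,-D^+M(m-x)\}.
\end{align*}

\begin{theorem}[Ferger {\cite[Theorem 1]{Ferger}}]\label{main}
Assume (\ref{m}) and (\ref{b}). Then for all $n\in\mathbb N$ and $x>0$,
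\begin{align}
 \mathbb P\Big(\sup_{k\ge n}(\hat m_k-m)>x\Big)
 &\le\exp\Big\{-\frac{2n\,D^+M(m+x)^2}{(b(x)-a(x))^2}\Big\},\label{i1}\\
 \mathbb P\Big(\inf_{k\ge n}(\hat m_k-m)<-x\Big)
 &\le\exp\Big\{-\frac{2n\,D^+M(m-x)^2}{(b(-x)-a(-x))^2}\Big\},\label{i2}\\
 \mathbb P\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)
 &\le2\exp\Big\{-\frac{2n\,d(x)^2}{A(x)^2}\Big\}.\label{i3}
\end{align}
Moreover $d(x)\ge0$. If $M$ has no minimizer other than $m$, then $d(x)>0$, and all three bounds decay exponentially in $n$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to sums.} To treat both tails at once, fix $x\ne0$ with sign $\sigma$ and put
\[
 t:=m+x,\qquad Y_i:=\sigma D^+h(X_i,t),\qquad T_k:=Y_1+\dots+Y_k=\sigma kD^+M_k(t).
\]
The difference quotients of $h$ over $[t,t+\varepsilon]$, $0<\varepsilon\le1$, lie between $D^+h(\cdot,t)$ and $D^+h(\cdot,t+1)$. So $\eta:=\mathbb E[Y_1]=\sigma D^+M(t)$ by (\ref{ex}) and dominated convergence. Applying (\ref{tangent}) to $M$ and to $M_k$ gives
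\begin{equation}\label{signs}
 |x|\,\eta\ge M(t)-M(m)\ge0,\qquad
 (\hat m_k-t)D^+M_k(t)\le M_k(\hat m_k)-M_k(t)\le0.
\end{equation}
By the first chain $\eta\ge0$, and $\eta>0$ if the minimizer is unique. This proves the claims about $d$. By the second chain, $\sigma(\hat m_k-t)>0$ implies $T_k\le0$. Hence (\ref{i1}) and (\ref{i2}), and by addition (\ref{i3}), follow from
\begin{equation}\label{goal}
 p_n:=\mathbb P(T_k\le0\text{ for some }k\ge n)\le\rho^n,
 \qquad\rho:=e^{-2\eta^2/(b(x)-a(x))^2}.
\end{equation}
This is trivial for $\eta=0$, so let $\eta>0$.

\emph{Step 2: the union bound.} Hoeffding's inequality says that $\mathbb P(T_k\le0)\le\rho^k$. For completeness, here is the standard argument. By (\ref{b}) there is a constant $c$ with $|c-Y_1|\le r:=(b(x)-a(x))/2$ a.s. The function $\varphi(\lambda):=\mathbb E[e^{\lambda(c-Y_1)}]$ satisfies $(\log\varphi)''\le\varphi''/\varphi\le r^2$, so Taylor's formula gives $\log\varphi(\lambda)\le\lambda(c-\eta)+\lambda^2r^2/2$. With $\lambda=\eta/r^2$,
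\[
 \mathbb P(T_k\le0)\le\mathbb E[e^{-\lambda T_k}]=\big(e^{-\lambda c}\varphi(\lambda)\big)^k\le\rho^k.
\]
Summing over $k\ge n$ shows that
\begin{equation}\label{K}
 K:=\sup_{n\ge1}\,p_n\rho^{-n}\le(1-\rho)^{-1}<\infty.
\end{equation}

\emph{Step 3: squaring.} Let $E_k$ be the event that $k$ is the first index $\ge n$ with $T_k\le0$. The event $B_k:=\{T_{k+j}-T_k\le0\text{ for some }j\ge n\}$ has probability $p_n$ and is independent of $E_k$, since the $Y_i$ are i.i.d. On each of the disjoint events $E_k\cap B_k$ we have $T_{k+j}\le0$ for some $k+j\ge2n$. Therefore
\begin{equation}\label{square}
 p_n^2=\sum_{k\ge n}\mathbb P(E_k\cap B_k)\le p_{2n}\le K\rho^{2n}\qquad\forall\;n\in\mathbb N.
\end{equation}
Thus $K^2\le K$. So $K\le1$, which is (\ref{goal}).
\end{proof}

Compare this with the earlier proofs. The fixed-sample estimate in Step 2 is common to all of them. It is also a special case of the theorem, namely $h(s,t)=(t-s)^2/2$ with bounded data. The difference lies in the passage to the supremum. The earlier proofs construct an exponential sub- or supermartingale and invoke a maximal inequality, which rests on optional stopping and a limit in the time horizon. All that remains of this in (\ref{square}) is the familiar splitting of an event at its first occurrence, and the only tool is the product rule for independent events. Step 3 does use the i.i.d.\ assumption of the theorem, whereas Ville's inequality also applies to martingale differences.

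The convex analysis is shorter as well. The single line (\ref{signs}) replaces the characterization of the smallest minimizer quoted in \cite{Ferger}, the separate treatment of the two tails, and the density argument for $d(x)>0$.

\begin{remark}
The proof uses only that $\hat m_k$ minimizes $M_k$. So Theorem \ref{main} holds unchanged for every measurable choice of minimizers.
\end{remark}

\section{Quantile estimators}

Let $S=\mathbb R$, $\alpha\in(0,1)$ and $h(s,t)=(t-s)(1_{\{s\le t\}}-\alpha)$. Then $D^+h(s,t)=1_{\{s\le t\}}-\alpha$, so $m$ is an $\alpha$-quantile of the distribution function $F$ of $Q$, and $\hat m_k$ is the empirical $\alpha$-quantile. Here we may take $A(x)=1$, and $d(x)=\min\{F(m+x)-\alpha,\,\alpha-F(m-x)\}$. For unique $m$, Serfling \cite[Section 2.3.2]{Serfling} obtains
\[
 \mathbb P\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le\frac{2e^{-2nd(x)^2}}{1-e^{-2d(x)^2}}\qquad\forall\;x>0.
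\]
This is what the proof above gives if one stops at (\ref{K}). Ferger \cite[Section 4]{Ferger} removes the denominator and attributes the gain to the use of Doob's inequality in place of the union bound. Step 3 recovers the whole gain from the union bound itself.

\section{Conclusions without boundedness}

Step 3 does not depend on how the fixed-sample bound was obtained, nor on its constant factor. This gives the following statement, in which (\ref{b}) is not assumed.

\begin{corollary}\label{transfer}
Let $x>0$, $0<\rho<1$ and $C<\infty$. If $\mathbb P(|\hat m_k-m|>x)\le C\rho^k$ for all $k\in\mathbb N$, then
\[
 \mathbb P\Big(\sup_{k\ge n}|\hat m_k-m|>x\Big)\le2\rho^n\qquad\forall\;n\in\mathbb N.
\]
\end{corollary}

\begin{proof}
If $\hat m_k\le t$, then $D^+M_k(t)\ge D^+M_k(\hat m_k)\ge0$. If $\hat m_k>t$, then $t$ does not minimize $M_k$, and (\ref{tangent}) gives $D^+M_k(t)<0$. Now let $y>x$ and define $T_k$ as in Step 1. For $t=m+y$ we get $\{\hat m_k-m>y\}=\{T_k<0\}$, and for $t=m-y$ we get $\{\hat m_k-m\le-y\}=\{T_k\le0\}$.

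Both events have probability at most $C\rho^k$, so in both cases the union bound gives $K\le C/(1-\rho)$ for the corresponding $p_n$. Step 3 holds verbatim with $<0$ in place of $\le0$, so $K\le1$ in both cases. Adding the two bounds gives $\mathbb P(\sup_{k\ge n}|\hat m_k-m|>y)\le2\rho^n$. Finally let $y\downarrow x$.
\end{proof}

Under an exponential moment condition, Niemiro \cite[Theorem 3]{Niemiro} proves a fixed-sample bound of the form assumed here. Ferger \cite[Section 2]{Ferger} derives a supremal counterpart by returning to the martingale argument and choosing a new exponent. Corollary \ref{transfer} gives it directly, with Niemiro's exponent unchanged.

\end{document}
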